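\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Msg}{\mathbb{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\St}{\mathit{St}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\pub}{\mathsf{pub}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}

\title{Bounded-Session Insecurity Problem for Cancellative Monoidal Theories with Commuting Homomorphisms: a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
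We classify the insecurity problem for a bounded number of sessions, against an active Dolev--Yao intruder, modulo every non-trivial monoidal theory whose semiring is finitely generated, commutative and additively cancellative. For deterministic constraint systems, the problem is NP-complete when the AC symbol has inverses and the resulting ring has Krull dimension at most one. In all other cases it is undecidable. For the larger class of well-defined systems the dichotomy has one more condition: the localisations of the ring at its non-maximal primes must be Gorenstein. The NP-completeness results are for protocols with pairing, symmetric encryption and signatures. The undecidability results need no cryptographic constructor. They rest on the recent negative solution of Hilbert's tenth problem for infinite finitely generated rings.
\end{abstract}

\section*{Introduction}

When the messages of a protocol are built with an associative-commutative (AC) symbol, the deductions of a Dolev--Yao intruder~\cite{DY} become linear algebra. Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho~\cite{AFN} use this for a passive intruder, and they single out one hypothesis: the AC symbol should have an \emph{inverse}. With inverses their equations are solved over $\Z$, in polynomial time. Without inverses they have to be solved over $\N$, which is NP-complete.

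We ask what inverses are worth against an \emph{active} intruder, who also sends messages. For a bounded number of sessions, the existence of an attack is expressed by a system of deducibility constraints. The replies of the participants depend on the earlier choices of the intruder, so the equations are now quadratic. The known answers concern particular theories or give sufficient conditions. The problem is decidable for exclusive or, for Abelian groups, and for exclusive or with a homomorphism. It is undecidable for pure AC and for Abelian groups with a homomorphism.

Up to the presence of a unit, all these theories are \emph{monoidal}: they are the theories of semimodules over a semiring, namely $\F_2$, $\Z$, $\F_2[h]$, $\N$ and $\Z[h]$. We find the exact boundary among all finitely generated, commutative, additively cancellative semirings. For deterministic systems, decidability holds precisely when the semiring is a ring of Krull dimension at most one, and the problem is then in NP.

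The dimension enters as follows. Suppose that inverses exist. After multiplication by a suitable scalar $r$, anything that a deterministic participant sends is a fixed message plus a combination of messages that the intruder already knew. So the knowledge of the intruder is fixed up to a module annihilated by a power of $r$. In dimension one this module is finite, and the relevant part of the attack can be guessed. In higher dimension it is large enough to carry arbitrary Diophantine equations. Without inverses the intruder cannot subtract what was already known, and the argument does not start.

\medskip\noindent\textbf{Related Work.}
Monoidal theories and their semirings come from unification theory~\cite{Nutt}. Their passive deduction problem reduces to linear equations~\cite{CD}. For an active intruder, Rusinowitch and Turuani~\cite{RT} proved NP-completeness in the free algebra. Exclusive or was treated in~\cite{CS} and, with an NP bound, in~\cite{CKRT}. Millen and Shmatikov~\cite{MS} introduced well-defined constraint systems and proved decidability for Abelian groups.

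The closest work is that of Delaune, Lafourcade, Lugiez and Treinen~\cite{DLLT}. They give sufficient conditions on a monoidal theory for the decidability of well-defined systems, which cover exclusive or with a homomorphism. Undecidability is due to Delaune~\cite{Del} for Abelian groups with a homomorphism, and to Bursuc, Comon-Lundh and Delaune~\cite{BCD} for AC.

We take three ideas from this literature. The first is to erase the parts of an attack that are not instances of protocol subterms~\cite{RT,DLLT}. The second is to make the quadratic equations linear by using the linear dependence of outputs on earlier inputs~\cite{MS,DLLT}. The third is to encode products by deducibility constraints~\cite{BCD,Del}. The two main external results that we use are Aschenbrenner's degree bounds for linear equations over $\Z[X]$~\cite{Asch} and the theorem of Koymans and Pagano on Hilbert's tenth problem~\cite{KP}.

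\medskip\noindent\textbf{Contributions.}
Fix a finitely generated, commutative, additively cancellative semiring $S$ with $0\neq1$. We consider constraint systems modulo its theory, with pairing, symmetric encryption and signatures.
\begin{itemize}
\item For deterministic systems, solvability is NP-complete if $S$ is a ring of Krull dimension at most one, and undecidable otherwise. In particular, inverses are necessary for decidability. The rings may have zero divisors and nilpotent elements.
\item For well-defined systems, solvability is NP-complete if, in addition, $S_\p$ is Gorenstein for every non-maximal prime $\p$, and undecidable otherwise. For these semirings, this gives a necessary and sufficient condition for the problem studied in~\cite{DLLT}, together with its exact complexity.
\end{itemize}
Both statements are collected in Theorem~\ref{thm:main}. As in~\cite{MS,DLLT}, participants receive messages by matching patterns modulo the theory. The undecidability proofs use this feature of the model.

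\section{Preliminaries}

Throughout, $S$ is a fixed commutative semiring with $0\ne1$, generated by $h_1,\dots,h_k$, in which $s+t=s'+t$ implies $s=s'$. It embeds in its ring of differences $R$, a finitely generated commutative ring. Elements of $R$ are written as integer polynomials in $h_1,\dots,h_k$. We use standard commutative algebra (e.g.~\cite{Eis}), and dimension means Krull dimension. An Artinian local ring is \emph{Gorenstein} if the annihilator of its maximal ideal has dimension one over the residue field. Equivalently, the ring is injective as a module over itself.

The theory $E_S$ consists of all identities of $S$-semimodules in the signature $\{+,0,h_1,\dots,h_k\}$, where each $h_j$ is a unary symbol. It \emph{has inverses} if $-1\in S$, that is, if $S=R$. Given infinite sets of names $a,b,\dots$ and variables $x,y,\dots$, \emph{terms} are defined by
\[
t ::= a \mid x \mid 0 \mid t+t \mid h_j(t) \mid \langle t,t\rangle \mid \{t\}_t \mid \sign(t,t) \mid \pub(t).
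\]
The last four symbols are the \emph{constructors}. They satisfy no equations.

A \emph{message} is a ground term modulo $E_S$. An \emph{atom} is a name or a message $f(m_1,\dots,m_l)$ with $f$ a constructor. The set $\Msg$ of messages is the free $S$-semimodule on the atoms. The \emph{support} $\supp m$ is the set of atoms with a non-zero coefficient in $m$. An atom \emph{occurs} in $m$ if it belongs to $\supp m$ or occurs in an argument of an atom of $\supp m$. Names have \emph{depth} zero. The depth of any other atom is the least positive integer greater than the depths of the atoms occurring in its arguments.

Substitutions map variables to messages, and $t\sigma\in\Msg$ is the value of $t$ under $\sigma$. We write $\spn\Gamma$ for the set of linear combinations of $\Gamma$. For a finite set $N$ of atoms we identify $\spn N$ with $S^N$.

\section{Insecurity Problem}\label{sec:problem}

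We write $\Gamma\vdash m$ if $m$ belongs to the least set that contains $\Gamma$ and is closed under $S$-linear combinations and the rules of Table~\ref{tab:rules}. The first premise of a decomposition is its \emph{principal} premise.

\begin{table}[ht]
\caption{Rules for the constructors}\label{tab:rules}
\smallskip\hrule
\[
\text{Composition:}\qquad \frac{m_1\quad\cdots\quad m_l}{f(m_1,\dots,m_l)}\quad(f\text{ a constructor})
\]
\[
\text{Decomposition:}\qquad
\frac{\langle m,m'\rangle}{m}\qquad
\frac{\langle m,m'\rangle}{m'}\qquad
\frac{\{m\}_{m'}\quad m'}{m}\qquad
\frac{\sign(m,m')\quad\pub(m')}{m}
\]
\hrule
\end{table}

\subsection{Deterministic and Well-Defined Systems}

\begin{definition}[Constraint System]
A \emph{constraint system} $\C$ is a sequence $(T_i,u_i,\E_i)_{1\le i\le n}$, where $T_i$ is a finite set of terms, $u_i$ is a term and $\E_i$ is a finite set of equations between terms. Let $X_i$ be the set of variables of $u_1,\dots,u_i,\E_1,\dots,\E_i$. We require that $T_1\subseteq\dots\subseteq T_n$ and that the variables of $T_i$ belong to $X_{i-1}$. A \emph{solution} is a substitution $\sigma$ that satisfies all the equations and such that $T_i\sigma\vdash u_i\sigma$ for all $i$.
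\end{definition}

At step $i$ the participants \emph{send} the new terms of $T_i$, \emph{receive} $u_i$ and \emph{check} $\E_i$. We will describe systems in these words. Insecurity for a bounded number of sessions reduces to solvability by guessing an interleaving and adding a last step that receives the secret. Conversely, a system is a protocol with one role, which can be made to send a secret when it ends.

\begin{definition}[Deterministic, Well-Defined]
A name is \emph{fresh} if it does not appear in $\C$.
\begin{enumerate}
\item $\C$ is \emph{deterministic} if, for every $i$, any two substitutions that satisfy $\E_1,\dots,\E_i$ and give the same values to $u_1,\dots,u_i$ agree on $X_i$.
\item $\C$ is \emph{well-defined} if, for every $i<n$ and every $\tau$ that satisfies $\E_1,\dots,\E_i$, each fresh name occurring in $T_{i+1}\tau$ occurs in one of $u_1\tau,\dots,u_i\tau$.
\end{enumerate}
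\end{definition}

In a deterministic system the messages received determine the state of the participants. For systems without equations, the second condition is that of~\cite{MS,DLLT}: variables originate in received messages, and this remains true after any substitution. Fresh names stand here for the variables left by the substitution.

Membership in either class is a promise on the input. Our NP verifier is sound on all inputs and complete on the class considered. Our reductions only produce members of that class.

\begin{lemma}\label{lem:det}
Let $\C$ be deterministic and let $\tau$ satisfy $\E_1,\dots,\E_i$. A fresh name that occurs in none of $u_1\tau,\dots,u_i\tau$ occurs in no $x\tau$ with $x\in X_i$. In particular, $\C$ is well-defined.
\end{lemma}

\begin{proof}
Exchange the name with a fresh name that does not occur in $X_i\tau$. The new substitution satisfies the same equations and gives the same values to $u_1,\dots,u_i$. So it agrees with $\tau$ on $X_i$.
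\end{proof}

\subsection{Eliminating the Constructors}\label{sec:elim}

Fix a well-defined system $\C$, a solution $\sigma$, and a fresh name $\nu$ that does not occur in the values of $\sigma$. Put $T_{n+1}=T_n$. For $0\le i\le n$ we define four increasing families of sets.
\begin{itemize}
\item $\St_i$ consists of the subterms of $T_{i+1},u_1,\dots,u_i,\E_1,\dots,\E_i$, together with $\pub(s')$ for each such subterm $\sign(s,s')$. Its variables are those of $X_i$.
\item $M_i=\St_i\sigma$.
\item $N_i\subseteq M_i$ is the set of values of the terms of $\St_i$ that are names or are headed by a constructor.
\item $Q_i$ is the set of atoms of $N_i$ that occur in $T_{i+1}\sigma$.
\end{itemize}
We write $M=M_n$ and $N=N_n$. The arguments of an atom of $N_i$ belong to $M_i$.

A map $\eta:M_i\to\Msg$ is \emph{compatible} if
\[
\eta\bigl(f(s_1,\dots,s_l)\sigma\bigr)=f\bigl(\eta(s_1\sigma),\dots,\eta(s_l\sigma)\bigr)
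\]
for every non-variable term $f(s_1,\dots,s_l)\in\St_i$. Here $f$ is any symbol, including $0$ and the names. In that case the substitution $\tau:x\mapsto\eta(x\sigma)$ satisfies $s\tau=\eta(s\sigma)$ for all $s\in\St_i$, by induction on $s$. Hence $\tau$ satisfies $\E_1,\dots,\E_i$.

\begin{lemma}\label{lem:origin}
For $i<n$, every atom that occurs in $T_{i+1}\sigma$ belongs to $Q_i$ or occurs in one of $u_1\sigma,\dots,u_i\sigma$.
\end{lemma}

\begin{proof}
Suppose that $\alpha$ is a counterexample, so that $\alpha\notin N_i$. Define a linear map $\eta$ on the messages in which $\nu$ does not occur. It sends $\alpha$ to $\nu$, fixes the other names, and sends every other atom $f(m_1,\dots,m_l)$ to $f(\eta(m_1),\dots,\eta(m_l))$. It is compatible on $M_i$ because $\alpha\notin N_i$, and it fixes $u_1\sigma,\dots,u_i\sigma$.

Substituting $\alpha$ for $\nu$ is a left inverse of $\eta$. So $\eta$ sends distinct atoms to distinct atoms, and $\supp\eta(m)=\eta(\supp m)$. By induction on depth, $\nu$ occurs in $\eta(m)$ whenever $\alpha$ occurs in $m$. Thus $\nu$ occurs in $\eta(T_{i+1}\sigma)$, which contradicts well-definedness.
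\end{proof}

A \emph{run} is a finite sequence of \emph{additions} and \emph{tests} of messages, in which every tested message lies in the span of the messages added before it. It is divided into phases $1,\dots,n$. Phase $i$ first adds the messages of $T_i\sigma$. It then applies some rules of Table~\ref{tab:rules}, each time testing the premises and adding the conclusion. It ends by testing $u_i\sigma$. Since $\sigma$ is a solution, a run exists. We fix one in which no rule is applied when its conclusion is already in the span.

\begin{lemma}\label{lem:run}
Every atom that occurs in a message added or tested in phase $i$ belongs to $Q_{i-1}$ or is the conclusion of a composition made up to that point. The principal premise of every decomposition in phase $i$ belongs to $Q_{i-1}$.
\end{lemma}

\begin{proof}
We prove the first claim by induction along the run. An atom occurring in a tested message occurs in a message added earlier. For the messages of $T_i\sigma$ use Lemma~\ref{lem:origin}. A composition introduces no atom except its conclusion, and a decomposition introduces none.

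If the principal premise of a decomposition had been composed earlier, its arguments would have been tested. The conclusion would then already be in the span. This proves the second claim.
\end{proof}

The \emph{reduced run} is obtained by deleting every composition whose conclusion is not in $N$, together with its tests. By Lemma~\ref{lem:run}, all its messages belong to $M$. It applies at most $|M|$ rules, since their conclusions are distinct. Its length is therefore polynomial in the size of $\C$.

We associate with it the following conditions on unknown vectors $\xi(m)\in S^N$, for $m\in M$.
\begin{description}
\item[(L1)] For the terms $0$, $s+s'$ and $h_j(s)$ in $\St_n$,
\[
\xi(0)=0,\qquad \xi((s+s')\sigma)=\xi(s\sigma)+\xi(s'\sigma),\qquad \xi(h_j(s)\sigma)=h_j\,\xi(s\sigma).
\]
\item[(L2)] $\xi(\alpha)=\alpha$ for $\alpha\in N$.
\item[(L3)] The $\alpha$-coordinate of $\xi(m)$ is zero whenever $\alpha\notin\supp m$.
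\item[(T)] For each test $m$ of the reduced run, $\xi(m)$ lies in the span of the $\xi(m')$ with $m'$ added before it in the reduced run.
\end{description}

\begin{lemma}\label{lem:abstract}
These conditions have a solution, and each of their solutions yields a solution of $\C$.
\end{lemma}

\begin{proof}
The coordinate projection $\Msg\to S^N$ satisfies (L1)--(L3). It satisfies (T) because it sends the deleted additions to zero.

Given any solution $\xi$, define a linear map $\theta:S^N\to\Msg$ that fixes the names in $N$ and satisfies
\[
\theta\bigl(f(m_1,\dots,m_l)\bigr)=f\bigl(\theta\xi(m_1),\dots,\theta\xi(m_l)\bigr)
\]
on the other atoms of $N$. By (L3) this is a valid recursion on depth. By (L1) and (L2), $\theta\xi$ is compatible on $M$. So $\tau:x\mapsto\theta\xi(x\sigma)$ satisfies all the equations.

The map $\theta\xi$ sends each rule application of the reduced run to an application of the same rule, because the constructor atoms displayed in the rule belong to $N$. By (T), it sends each tested message into the span of the images of earlier additions. By induction, the image of every message in phase $i$ is deducible from $T_i\tau$. In particular $T_i\tau\vdash u_i\tau$.
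\end{proof}

\begin{corollary}\label{cor:pure}
Let $\C$ be a well-defined system without constructors, and let $A$ be its set of names. If $\C$ is solvable, it has a solution $\tau$ with values in $S^A$ such that $u_i\tau\in\spn(T_i\tau)$ for all $i$.
\end{corollary}

\begin{proof}
Here $N=A$, so the reduced run applies no rule. Apply Lemma~\ref{lem:abstract}.
\end{proof}

\section{Theories with Inverses in Dimension at Most One}\label{sec:np}

In this section $S=R$. The two conditions of the classification are the following.
\begin{description}
\item[(I)] $S$ is a ring of dimension at most one.
\item[(G)] The localisation $S_\p$ is Gorenstein for every non-maximal prime $\p$.
\end{description}
We only consider (G) when (I) holds. The non-maximal primes are then minimal. So there are finitely many of them, and their localisations are Artinian.

For a non-zero integer polynomial $g$, let $\|g\|$ be its degree plus the logarithm of the sum of the absolute values of its coefficients, and put $\|0\|=0$. Then $\|gg'\|\le\|g\|+\|g'\|$. Elements of $R$ are called \emph{small} if they have representatives whose measure $\|\cdot\|$ is bounded by a polynomial in the size of the input. The polynomial depends only on $R$ and its generators. Polynomials are written densely. Since $k$ is fixed, small elements take polynomially many bits.

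\begin{lemma}\label{lem:linear}
Linear systems over $R$ can be solved in polynomial time. In particular, a solvable system has a small solution. The solution module of a homogeneous system is generated by small solutions.
\end{lemma}

\begin{proof}
We use Theorems A and B of~\cite{Asch}. Let $f_0,\dots,f_q$ be integer polynomials of degree at most $d$, where $d\geq1$, whose coefficients have absolute value at most $\exp(b)$. There is a constant $C$, depending only on the number of indeterminates, with two properties. If $\sum_{j\geq1} f_jy_j=f_0$ is solvable in integer polynomials, it has a solution of degree at most $(2d)^C(b+1)$. The solutions of $\sum_{j\geq1} f_jy_j=0$ are generated by solutions of degree at most $(2d)^C$.

Write $R$ as a quotient of $\Z[H_1,\dots,H_k]$. A system over $R$ lifts to this polynomial ring if we add unknown multiples of fixed generators of the kernel. Suppose that it has $e$ equations. Take two new indeterminates $Y,Y'$, multiply the $j$th equation by $Y^jY'^{\,e-j}$, and add the results. Every solution of the system solves this single equation. Conversely, setting $Y=Y'=0$ in a solution of the single equation gives a solution of the system, as one sees by taking the component of degree $e$ in $Y,Y'$.

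So both degree bounds apply to the system, and they are polynomial in its size. The solutions within such a bound are described by a linear system over $\Z$ of polynomial size. A solution of that system, and a basis of its kernel, can be computed in polynomial time~\cite{KB}.
\end{proof}

\begin{lemma}\label{lem:quotient}
Assume (I), and let $r$ be a small element that belongs to no non-maximal prime. Then every element of $R$ is congruent modulo $r$ to a small element.
\end{lemma}

\begin{proof}
We first show that $|R/rR|\le2^{O(\|r\|+1)}$. The module $R$ has a fixed finite filtration whose quotients have the form $D=R/\p$ with $\p$ prime. The order of $R/rR$ is at most the product of the orders of the modules $D/rD$. If $\p$ is maximal, $D$ is a fixed finite field.

Otherwise $D$ is a finitely generated domain of dimension one, and $r\neq0$ in $D$. It has a subring $Z$, equal to $\Z$ or to a polynomial ring in one variable over a finite prime field, such that its fraction field has finite degree $e$ over that of $Z$. Fix a basis of this extension. Fix also a non-zero $z_0\in Z$ that clears the denominators in the matrices of multiplication by $h_1,\dots,h_k$.

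Multiplication by $z_0^{\deg r}r$ then has a matrix over $Z$ whose entries have bit length, or degree, $O(\|r\|+1)$. Its determinant $z$ is non-zero, and $z\in rD$ by the Cayley--Hamilton theorem. Every finitely generated $Z$-submodule of $D$ is free of rank at most $e$. Hence
\[
|D/rD|\le|D/zD|\le|Z/zZ|^e\le2^{O(\|r\|+1)}.
\]

Now consider the additive subgroup of $R/rR$ generated by the monomials of degree at most $d$. If it does not grow when $d$ increases by one, it is closed under multiplication by every $h_j$, so it is the whole ring. Each time it grows, its order at least doubles. Every residue is therefore represented by a polynomial of degree at most $\log_2|R/rR|$, with coefficients between $0$ and $|R/rR|$.
\end{proof}

We return to the system $\C$, the solution $\sigma$ and the reduced run of Section~\ref{sec:elim}. The next two lemmas show that what the intruder learns depends linearly on earlier tests, even when it is found under constructors.

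For $0\le i<n$, let $V_i\subseteq M_i$ consist of $T_{i+1}\sigma$ and the arguments of the atoms of $Q_i$. By Lemma~\ref{lem:run}, every message added in phase $i+1$ of the reduced run belongs to $V_i\cup N$. Let $\mathcal H_i$ be the following homogeneous system in scalar unknowns $\kappa(m)\in R$, for $m\in M_i$:
\begin{itemize}
\item the equations (L1) for the terms of $\St_i$, with $\kappa$ in place of $\xi$;
\item $\kappa(\alpha)=0$ for $\alpha\in N_i$;
\item $\kappa(m)=0$ for every $m\in M_i$ tested in phases $1,\dots,i$ of the reduced run.
\end{itemize}

\begin{lemma}\label{lem:kernel}
Every solution of $\mathcal H_i$ vanishes on $V_i$. If $\C$ is deterministic, it vanishes on $M_i$.
\end{lemma}

\begin{proof}
We use induction on $i$. Let $\kappa$ be a solution. We perturb $\sigma$ by $\kappa$ in the direction of $\nu$. Define a linear map $\psi$ on the messages in which $\nu$ does not occur. It fixes names, and on an atom $\alpha=f(m_1,\dots,m_l)$ it is given by
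\[
\psi(\alpha)=
\begin{cases}
f\bigl(\psi(m_1)+\kappa(m_1)\nu,\ \dots,\ \psi(m_l)+\kappa(m_l)\nu\bigr)&\text{if }\alpha\in N_i,\\
f\bigl(\psi(m_1),\dots,\psi(m_l)\bigr)&\text{otherwise.}
\end{cases}
\]
Put $\eta(m)=\psi(m)+\kappa(m)\nu$ for $m\in M_i$. The first two groups of equations of $\mathcal H_i$ make $\eta$ compatible.

We claim that $\eta(u_j\sigma)=u_j\sigma$ for $1\leq j\le i$. Let $\alpha\in N_i$ occur in $u_j\sigma$. By Lemma~\ref{lem:run} there are two cases.
\begin{enumerate}
\item $\alpha\in Q_{i-1}$. Its arguments belong to $V_{i-1}$. The restriction of $\kappa$ to $M_{i-1}$ solves $\mathcal H_{i-1}$, so it vanishes on them by induction.
\item $\alpha$ was composed in one of the phases $1,\dots,i$. Since $\alpha\in N$, this composition is in the reduced run. The arguments of $\alpha$ are tested there, so $\kappa$ vanishes on them.
\end{enumerate}
By induction on depth, $\psi$ fixes every atom occurring in $u_j\sigma$. Also $\kappa(u_j\sigma)=0$, since $u_j\sigma$ is tested. This proves the claim.

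By well-definedness, $\nu$ does not occur in $\eta(m)$ for $m\in T_{i+1}\sigma$. If $\C$ is deterministic, Lemma~\ref{lem:det} gives the same conclusion for all $m\in M_i$.

Substituting $0$ for $\nu$ is a left inverse of $\psi$. So $\psi$ sends distinct atoms to distinct atoms, all different from $\nu$. Consequently, if $\nu$ does not occur in $\psi(m)+c\nu$, then $c=0$ and $\nu$ occurs in no $\psi(\alpha)$ with $\alpha\in\supp m$. Apply this to $\eta(m)$, and then repeatedly to the arguments of the atoms $\psi(\alpha)$. We find that, if $\nu$ does not occur in $\eta(m)$, then $\kappa$ vanishes on $m$ and on the arguments of every atom of $N_i$ that occurs in $m$. Both statements follow.
\end{proof}

\begin{lemma}\label{lem:depend}
Assume (I), and assume that $\C$ is deterministic or that (G) holds. There is a small $r\in R$, belonging to no non-maximal prime, with the following property. For each message $t$ added in the reduced run there are a small vector $c_t\in R^N$ and small scalars $\beta_{tv}$ such that
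\begin{equation}\label{eq:depend}
r\,\xi(t)=c_t+\sum_v\beta_{tv}\,\xi(v)
\end{equation}
for every $\xi$ satisfying (L1) and (L2). The sum is over the tests $v$ that precede the first addition of $t$.
\end{lemma}

\begin{proof}
It suffices to find a scalar $r_t$ for each $t$ separately and to take their product. If $t\in N$, take $r_t=1$ and $c_t=t$. Otherwise $t\in V_i$, where $i+1$ is the phase in which $t$ is first added. Let $U$ be the matrix of $\mathcal H_i$, and let $e_t$ be the row vector of the linear form $\kappa\mapsto\kappa(t)$.

Let $\p$ be a non-maximal prime. We show that $e_t$ is in the row space of $U$ over $R_\p$. Kernels commute with localisation, so the conclusions of Lemma~\ref{lem:kernel} hold over $R_\p$.
\begin{enumerate}
\item Suppose that $\C$ is deterministic. Then $U$ is injective over the Artinian local ring $R_\p$. It is also injective over the residue field. Otherwise, lift a non-zero vector of the kernel and multiply it by a non-zero element annihilated by the maximal ideal, to obtain a non-zero vector of the kernel over $R_\p$. So a maximal minor of $U$ is a unit, and $U$ has a left inverse.
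\item Suppose that (G) holds. Since $\ker U\subseteq\ker e_t$, the form $e_t$ factors through a linear form on the image of $U$. As $R_\p$ is self-injective, that form extends to the whole codomain of $U$.
\end{enumerate}

Clearing denominators, the homogeneous system $ye_t=bU$ has a solution $(y,b)$ over $R$ with $y\notin\p$. By Lemma~\ref{lem:linear} it has a small solution $(y_\p,b_\p)$ with $y_\p\notin\p$. Fix, independently of $\C$, elements $s_\p\notin\p$ that belong to all the other non-maximal primes. Put $r_t=\sum_\p s_\p y_\p$ and $b=\sum_\p s_\p b_\p$. Then $r_t$ belongs to no non-maximal prime, and $r_te_t=bU$. If there are no such primes, the sums are zero and both statements still hold.

Apply this identity to each coordinate of $\xi$. The three groups of rows of $U$ give, respectively, zero, the constant vectors $\alpha\in N_i$, and vectors $\xi(v)$ with $v$ tested in phases $1,\dots,i$. This is~\eqref{eq:depend} for $r_t$.
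\end{proof}

We can now replace the quadratic condition (T) by a linear one.

\begin{lemma}\label{lem:small}
Under the hypotheses of Lemma~\ref{lem:depend}, the conditions (L1)--(L3) and (T) have a small solution, with small coefficients in the linear combinations required by (T).
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_p$ be the tests of the reduced run, in order. Let $A_j$ be the set of messages added before $v_j$. Put
\[
D_j=\spn\{c_t\mid t\in A_j\},\qquad L_j(\xi)=\spn\{\xi(t)\mid t\in A_j\}.
\]
The modules $D_j$ do not depend on $\xi$. Suppose that $\xi$ satisfies (L1), (L2) and the first $j-1$ tests of (T). Then
\begin{equation}\label{eq:sandwich}
r^jL_j(\xi)\subseteq D_j\subseteq L_j(\xi).
\end{equation}
For the right inclusion, solve~\eqref{eq:depend} for $c_t$ and use $\xi(v_l)\in L_l(\xi)\subseteq L_j(\xi)$ for $l<j$. The left inclusion follows by induction on $j$: multiply~\eqref{eq:depend} by $r^{j-1}$ and use $r^{j-1}\xi(v_l)\in D_l\subseteq D_j$ for $l<j$.

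Take a solution $\xi$ given by Lemma~\ref{lem:abstract}, and write $\xi(v_j)=\sum_{t\in A_j}\lambda_{jt}\xi(t)$. By Lemma~\ref{lem:quotient}, there are small $\lambda'_{jt}$ congruent to $\lambda_{jt}$ modulo $r^p$. The left inclusion of~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:linearised}
\xi(v_j)-\sum_{t\in A_j}\lambda'_{jt}\,\xi(t)\in D_j\qquad(1\le j\le p).
\end{equation}

Keep the $\lambda'_{jt}$ fixed. Then (L1)--(L3) and~\eqref{eq:linearised} form a solvable linear system of polynomial size. Its unknowns are the coordinates of $\xi$ and the coefficients of the vectors $c_t$. By Lemma~\ref{lem:linear} it has a small solution $\xi'$.

We check (T) for $\xi'$ by induction on $j$. If $\xi'$ satisfies the first $j-1$ tests, then $D_j\subseteq L_j(\xi')$ by~\eqref{eq:sandwich}. So~\eqref{eq:linearised} gives $\xi'(v_j)\in L_j(\xi')$. A last application of Lemma~\ref{lem:linear} provides small coefficients for these memberships.
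\end{proof}

These lemmas give the positive half of the classification.

\begin{theorem}\label{thm:np}
If (I) holds, solvability of deterministic systems is NP-complete. If (I) and (G) hold, solvability of well-defined systems is NP-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} Let $\C$ be solvable. Take $\xi'$ from Lemma~\ref{lem:small} and the corresponding map $\theta$ from Lemma~\ref{lem:abstract}. The certificate lists the atoms $\theta(\alpha)$, for $\alpha\in N$, by increasing depth of $\alpha$. Each entry is a name, or a constructor applied to linear combinations of earlier entries. The certificate also gives the vector $\xi'(s\sigma)$ for each $s\in\St_n$, the reduced run with each message named by a term of $\St_n$, and the coefficients for (T). It has polynomial size.

The verifier checks that the vectors respect every symbol in $\St_n$ and every equation of $\C$. It checks that the run has the prescribed phases, that its rules are correctly applied, and that each test is the stated linear combination. Vectors are compared coordinatewise in $R$, in polynomial time by Lemma~\ref{lem:linear}. Equal vectors denote equal messages, so every accepted certificate describes a solution.

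\emph{Hardness.} We reduce from 3-SAT. Take names $\top$, $\bot$ and one name $k_j$ for each clause. Let $T$ consist of $\top$, $\bot$ and the messages $\{\langle b,\langle b',b''\rangle\rangle\}_{k_j}$, where $(b,b',b'')$ is an assignment to the three variables of clause $j$ that satisfies it. Send $T$ and receive each propositional variable. Then, for each clause $j$ with variables $x,x',x''$, receive $\{\langle x,\langle x',x''\rangle\rangle\}_{k_j}$. This system is deterministic, and a satisfying assignment is a solution.

Conversely, let $K$ be the closure of $T$ under linear combinations and compositions. An atom in the support of an element of $K$ belongs to $T$ or has its arguments in $K$. The plaintexts in $T$ are also in $K$. So $K$ is closed under decomposition and is the set of deducible messages. It does not contain $k_j$. Hence a deducible atom $\{m\}_{k_j}$ belongs to $T$, and every solution gives a satisfying assignment.
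\end{proof}

\section{Undecidability for the Remaining Theories}

We use the following theorem of Koymans and Pagano~\cite[Theorem~1.1]{KP}, which incorporates a reduction of Eisentr\"ager~\cite{Eisen}. A second proof was given in~\cite{ABHS}.
\begin{quote}
\emph{If $K$ is an infinite, finitely generated commutative ring, no algorithm decides whether a finite system of polynomial equations over $K$ has a solution in $K$.}
\end{quote}

A \emph{span system} is a list of conditions $v_j\in\spn G_j$, for $1\le j\le q$. Here $v_j$ and the elements of the finite set $G_j$ are $R$-linear combinations of variables and two names $a,b$. The sets $G_j$ need not be nested, and variables may appear anywhere. A solution \emph{over} a quotient ring $K$ of $R$ gives the variables values in $Ka\oplus Kb$ for which all the conditions hold, spans being taken over $K$.

\begin{lemma}\label{lem:span}
Let $J$ be an ideal of $R$ such that $K=R/J$ is infinite. Solvability of span systems over $K$ is undecidable. This remains true for span systems that have a solution over $R$ whenever they have one over $K$.
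\end{lemma}

\begin{proof}
With auxiliary unknowns, a polynomial system becomes a list of linear equations and equations $z=xy$. Represent a scalar $\lambda$ by the vector $\lambda a$, and impose $x\in\spn\{a\}$ for every unknown $x$. A linear equation becomes a condition $v\in\spn\emptyset$. For $z=xy$, take a new variable $y'$ and impose
\[
y'\in\spn\{b\},\qquad y+y'\in\spn\{a+b\},\qquad z+y'\in\spn\{x+b\}.
\]
If $x=\lambda a$ and $y=\mu a$, the first two conditions say that $y'=\mu b$. The third then says that $z=\lambda\mu a$.

For the last statement, add $ga$ and $gb$ to every $G_j$, for each $g$ in a fixed finite generating set of $J$. The solutions over $K$ do not change, and any lift of one of them is a solution over $R$.
\end{proof}

In each of the three reductions below, we start from a span system with this lifting property. The difficulty is that the intruder never forgets. The terms sent for the condition $j$ must be made useless for all the other conditions.

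\subsection{Theories without Inverses}

\begin{theorem}\label{thm:noinverse}
If $S$ is not a ring, solvability of deterministic systems is undecidable, even without constructors.
\end{theorem}

\begin{proof}
The set $J=S\cap(-S)$ is an ideal of $R$. It contains no positive integer $i$, since otherwise $-1=(i-1)+(-i)\in S$. So $K=R/J$ is infinite. Moreover,
\begin{equation}\label{eq:face}
s,s'\in S\ \text{ and }\ s+s'\in J\quad\Longrightarrow\quad s,s'\in J,
\end{equation}
because $-s=s'-(s+s')\in S$.

\medskip\noindent A) \textbf{The system.}
Take names $a,b,d,c_0,\dots,c_q$ and put $e=a+b+d$. Let $\rho$ be the $R$-linear map that fixes $a$ and $b$, sends $d$ to $-a-b$, and sends every $c_j$ to zero. Thus $\rho(e)=0$. For each variable $x$ of the span system take variables $x,\bar x,z_x$. Take also variables $w_0,\dots,w_q$.

For an $R$-linear combination $t$ of $a$, $b$ and the variables $x$, define a term $t^+$ as follows. Write every coefficient as a difference of two elements of $S$. Then replace $-x$ by $\bar x$, $-a$ by $b+d$, and $-b$ by $a+d$. The constraint system is:
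\begin{enumerate}
\item Send $e$. For each $x$, receive $z_x$.
\item For $j=q,q-1,\dots,0$, in this order, send $c_j$ and receive $w_j$.
\item Send $a+c_0$, $b+c_0$ and $d+c_0$. For each $x$, receive $x+w_0$ and check $x+\bar x=z_x$.
\item For $j=1,\dots,q$, send $t^++c_j$ and $(-t)^++c_j$ for all $t\in G_j$, and receive $v_j^++w_j$.
\end{enumerate}
It is deterministic because addition in $\Msg$ is cancellative.

\medskip\noindent B) \textbf{From the span system to the constraints.}
Take a solution over $R$. For each $x$, choose a vector in $Sa+Sb+Sd$ that $\rho$ maps to the given value. This is possible because
\[
\rho\bigl((s_1+s_4)a+(s_2+s_3)b+(s_2+s_4)d\bigr)=(s_1-s_2)a+(s_3-s_4)b.
\]
Let $s$ be the sum of all coordinates of all these vectors. Put $z_x=se$, $\bar x=se-x$ and $w_0=sc_0$. These vectors have coordinates in $S$. If $x=\lambda a+\mu b+\omega d$, then $s-\lambda-\mu-\omega\in S$ and
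\[
x+w_0=\lambda(a+c_0)+\mu(b+c_0)+\omega(d+c_0)+(s-\lambda-\mu-\omega)c_0.
\]
So steps 1 and 3 succeed.

For $j\ge1$, write $v_j=\sum_{t\in G_j}(\lambda_t-\mu_t)t$ in the given solution, with $\lambda_t,\mu_t\in S$. The vector $v_j^+-\sum_t(\lambda_tt^++\mu_t(-t)^+)$ is supported on $a,b,d$ and is sent to zero by $\rho$. It therefore equals $(s_j-s'_j)e$ for some $s_j,s'_j\in S$. Put $w_j=s'_je+\sum_t(\lambda_t+\mu_t)c_j$. Then step 2 succeeds, and so does step 4, since
\[
v_j^++w_j=s_je+\sum_t\Bigl(\lambda_t(t^++c_j)+\mu_t\bigl((-t)^++c_j\bigr)\Bigr).
\]

\medskip\noindent C) \textbf{From the constraints to the span system.}
Take a solution as in Corollary~\ref{cor:pure}. Then $z_x\in Se$ and $w_j\in\spn\{e,c_j,\dots,c_q\}$. The check $x+\bar x=z_x$ gives $\rho(\bar x)=-\rho(x)$. So $\rho(t^+)$ is the value of $t$ under $x\mapsto\rho(x)$. By~\eqref{eq:face}, the check also shows that every $c_l$-coordinate of $x$ and $\bar x$ belongs to $J$.

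In round $j$ of step 4, express $v_j^++w_j$ as an $S$-linear combination of the terms sent so far. For $l<j$, its $c_l$-coordinate belongs to $J$. By~\eqref{eq:face}, every term sent with an explicit summand $c_l$, where $l<j$, has its coefficient in $J$. The other terms are $e,c_j,\dots,c_q$ and those of round $j$. Apply $\rho$ and reduce modulo $J$. This gives $v_j\in\spn G_j$ over $K$, and Lemma~\ref{lem:span} concludes the proof.
\end{proof}

\begin{remark}\label{rem:noeq}
The checks can be removed by substituting $x+\bar x$ for $z_x$. The resulting system is still well-defined. Indeed, the terms sent before step 4 are ground, and by then the received messages determine all the variables, so the proof of Lemma~\ref{lem:det} applies. None of our other reductions uses equations.
\end{remark}

\subsection{Theories with Inverses in Higher Dimension}

\begin{theorem}\label{thm:dimension}
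If $S$ is a ring of dimension at least two, solvability of deterministic systems is undecidable, even without constructors.
\end{theorem}

\begin{proof}
We first find an element $\pi\in R$ that is not a zero divisor and such that $R/\pi R$ is infinite. Let $\p$ be a minimal prime with $\dim R/\p\ge2$. Since $R$ is a Jacobson ring, infinitely many maximal ideals contain $\p$. Choose one, $\mathfrak m$, that is not an associated prime of $R$. By prime avoidance it contains an element $\pi$ that is not a zero divisor.

In a finitely generated domain, every maximal ideal has height equal to the dimension. By the principal ideal theorem in $R/\p$, the ideal $\mathfrak m$ is not minimal over $\p+\pi R$. So $K=R/\pi R$ has a non-maximal prime and is infinite.

Given a span system, consider the following constraint system.
\begin{enumerate}
\item Send $\pi^qa$ and $\pi^qb$. For each variable $x$, receive $\pi^qx$.
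\item For $j=1,\dots,q$, send $\pi^{q-j}t$ for all $t\in G_j$, and receive $\pi^{q-j}v_j$.
\end{enumerate}
It is deterministic because multiplication by $\pi$ is injective on $\Msg$. A solution of the span system over $R$ solves it.

Conversely, take a solution as in Corollary~\ref{cor:pure}. Every term sent before round $j$ is a multiple of $\pi^{q-j+1}$. Cancel $\pi^{q-j}$ in the linear combination for round $j$, and reduce modulo $\pi$. This gives $v_j\in\spn G_j$ over $K$. Now apply Lemma~\ref{lem:span}.
\end{proof}

\subsection{Well-Defined Systems without the Gorenstein Condition}

\begin{theorem}\label{thm:gorenstein}
If (I) holds and (G) fails, solvability of well-defined systems is undecidable, even without constructors.
\end{theorem}

\begin{proof}
Let $\p$ be a non-maximal prime such that $R_\p$ is not Gorenstein. The domain $K=R/\p$ is not a field, so it is infinite. The annihilator of $\p R_\p$ has dimension at least two over the residue field, and it is the localisation of the annihilator of $\p$. Hence there are $\varepsilon,\delta\in R$ such that, for all $\lambda,\mu\in R$,
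\begin{equation}\label{eq:socle}
\lambda\varepsilon+\mu\delta=0\quad\Longleftrightarrow\quad\lambda,\mu\in\p.
\end{equation}
We may therefore identify a message $\varepsilon m+\delta m'$ with the pair $(m,m')$, where the coefficients of the atoms in the supports of $m$ and $m'$ are read in $K$.

Given a span system, take names $a_j,b_j$ and copies $x_j$ of each variable, for $0\le j\le q$. Let $t^{(j)}$ be obtained from $t$ by giving the index $j$ to all names and variables. The constraint system is:
\begin{enumerate}
\item For $j=1,\dots,q$, send $\varepsilon a_{j-1}+\delta a_j$ and $\varepsilon b_{j-1}+\delta b_j$, and receive $\varepsilon x_{j-1}+\delta x_j$ for each $x$.
\item Send $\delta t^{(j)}$ for all $j$ and all $t\in G_j$. Then receive $\delta v_j^{(j)}$ for each $j$.
\end{enumerate}

This system is well-defined. Suppose that a fresh name occurs in $(\delta t^{(j)})\tau$. Then it occurs in an atom whose coefficient in some $x_j\tau$ is outside $\p$. By~\eqref{eq:socle}, that atom belongs to the support of $(\varepsilon x_{j-1}+\delta x_j)\tau$, which was received earlier.

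A solution of the span system over $R$ gives a solution of the constraints: if $x=\lambda a+\mu b$, put $x_j=\lambda a_j+\mu b_j$.

Conversely, take a solution as in Corollary~\ref{cor:pure} and compute with pairs over $K$. The first round gives $(x_0,x_1)=\lambda_x(a_0,a_1)+\mu_x(b_0,b_1)$ for some $\lambda_x,\mu_x\in K$. The first components of the terms sent in step 1 are distinct names. So, by induction on $j$, the first component $x_{j-1}$ determines the coefficients used in round $j$, and
\[
x_j=\lambda_xa_j+\mu_xb_j.
\]
In step 2, the pair $(0,v_j^{(j)})$ has first component zero. Its linear combination therefore gives coefficient zero to all the terms of step 1. Project its second component onto $Ka_j\oplus Kb_j$, which removes every $t^{(l)}$ with $l\neq j$. We obtain $v_j\in\spn G_j$ for the values $x=\lambda_xa+\mu_xb$. Lemma~\ref{lem:span} concludes the proof.
\end{proof}

\subsection{The Classification}

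Since deterministic systems are well-defined, Theorems~\ref{thm:np}--\ref{thm:gorenstein} cover all cases.

\begin{theorem}\label{thm:main}
Let $S$ be a finitely generated, commutative, additively cancellative semiring with $0\ne1$. Consider constraint systems modulo $E_S$ with pairing, symmetric encryption and signatures.
\begin{enumerate}
\item Solvability of deterministic systems is NP-complete if $S$ is a ring of Krull dimension at most one. Otherwise it is undecidable.
\item Solvability of well-defined systems is NP-complete if $S$ is a ring of Krull dimension at most one and $S_\p$ is Gorenstein for every non-maximal prime $\p$. Otherwise it is undecidable.
\end{enumerate}
The undecidability statements hold already for systems without constructors.
\end{theorem}

By Remark~\ref{rem:noeq}, the second statement also holds for systems without equations, which is the format of~\cite{MS,DLLT}. For a reduced ring of dimension at most one, the localisations in (G) are fields. So the two classes behave alike for all reduced rings.

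\begin{example}
Table~\ref{tab:examples} applies the theorem to some theories. The first five rows correspond to the cases recalled in the introduction. The ring $(\Z/2^{32}\Z)[h]$ is not reduced, but its localisation at its only non-maximal prime $(2)$ is a principal ideal ring, hence Gorenstein. In the last row, $h$ and $h'$ are independent elements of the annihilator of the prime $(h,h')$. This theory separates the two classes of systems.
\end{example}

\begin{table}[ht]
\caption{Instances of Theorem~\ref{thm:main}}\label{tab:examples}
\smallskip\centering\small
\begin{tabular}{llll}
\hline
Theory & $S$ & Deterministic & Well-defined\\
\hline
AC with a unit & $\N$ & undecidable & undecidable\\
Exclusive or & $\F_2$ & NP-complete & NP-complete\\
Abelian groups & $\Z$ & NP-complete & NP-complete\\
Exclusive or, one homomorphism & $\F_2[h]$ & NP-complete & NP-complete\\
Abelian groups, one homomorphism & $\Z[h]$ & undecidable & undecidable\\
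\hline
Exponent $2^{32}$, one homomorphism & $(\Z/2^{32}\Z)[h]$ & NP-complete & NP-complete\\
Abelian groups, one involution & $\Z[h]/(h^2-1)$ & NP-complete & NP-complete\\
AC with a unit and halving & $\N[1/2]$ & undecidable & undecidable\\
Exclusive or, two commuting maps & $\F_2[h,h']$ & undecidable & undecidable\\
Abelian groups, two maps, zero products & $\Z[h,h']/(h,h')^2$ & NP-complete & undecidable\\
\hline
\end{tabular}
\end{table}

\begin{remark}
For $E_S$, the elementary deduction problem considered in~\cite{AFN} asks whether a given message lies in the span of given messages. By Lemma~\ref{lem:linear} it is polynomial for every one of our theories that has inverses. The dimension and the Gorenstein condition affect only the active problem.
\end{remark}

\section{Conclusion}

For monoidal theories with a finitely generated, commutative, cancellative semiring, solving the constraints of a bounded number of sessions is either NP-complete or undecidable, both for deterministic and for well-defined systems. Inverses, which make passive deduction efficient, are necessary for decidability against an active intruder. For deterministic systems they suffice exactly in Krull dimension at most one. Well-defined systems need the Gorenstein condition as well.

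The classification does not cover non-cancellative semirings, such as those of idempotent symbols, or homomorphisms that do not commute. The NP bound does not cover blind signatures: unblinding creates atoms that are not composed by the intruder, so Lemma~\ref{lem:run} would have to be changed.

\end{document}
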